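# THE SAMPLING COMPLEXITY OF LIFTED NONCONVEX MODELS FOR SPARSE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse complex signal from Gaussian quadratic measurements by minimizing the entrywise $\ell_p$ quasi-norm of a positive semidefinite matrix under a Schatten-$q$ constraint, where $0<p,q\le1$. The convex case $p=q=1$ is known to need about $k^2$ measurements. We determine the sampling complexity, up to logarithmic factors, for every $p$, $q$, sparsity and dimension. In high dimension, signals with entries of comparable size are recovered from a nearly linear number of measurements if and only if $(1/p-1)(1/q-1)\ge1/4$. All $k$-sparse signals are recovered exactly at this rate if and only if, in addition, $q\le1/2$. For the trace-constrained model used in the computations of Xia and Zhou, the two complexities are $k^{(4-2p)/(4-3p)}$ and $k^2$.

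**Keywords.** Nonconvex optimization; Sampling complexity; Schatten quasi-norm; Simultaneously structured matrices; Sparse phase retrieval.

## 1. Introduction

In sparse phase retrieval one observes
$$y=|Ax|^2,\tag{1.1}$$
where $A\in\mathbb C^{m\times n}$ has rows $a_1^*,\dots,a_m^*$ and $x\in\mathbb C^n$ has at most $k$ nonzero entries. The task is to find $x$ up to a unimodular factor, or equivalently to find $xx^*$. The signal is determined by $4k-2$ generic measurements [1]. For Gaussian $A$, minimizing $\|z\|_1$ subject to $|Az|^2=y$ succeeds when $m\gtrsim k\log(en/k)$ [2, 3]. Xia and Zhou [4] obtained the condition $m\gtrsim k+pk\log(n/k)$ for the $\ell_p$ version of this vector model.

Computations are often carried out after lifting, since $\mathcal A(Z)=(a_i^*Za_i)_{i\le m}$ is linear in $Z$. Both sparsity and low rank must then be promoted. We consider
$$\min_{Z\succeq0}\ \|Z\|_p^p\qquad\text{s.t.}\quad \|Z\|_{S_q}\le\|x\|_2^2,\quad \mathcal A(Z)=y,\tag{1.2}$$
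where $\|\cdot\|_p$ is the entrywise quasi-norm, $\|\cdot\|_{S_q}$ is the Schatten quasi-norm, and $0<p,q\le1$. The reweighted algorithm and the experiments in [4] concern (1.2) with $q=1$. The recovery theorem of [4] does not cover this model, whose feasible matrices can have any rank.

Earlier work describes the two extremes. In the convex case, about $k^2$ measurements are necessary and sufficient up to logarithms; see Li and Voroninski [5] and Chen, Chi and Goldsmith [6]. Oymak, Jalali, Fazel, Eldar and Hassibi [7] showed that this obstruction is general: combining convex penalties is no better, in order, than using the best one alone (see also [8]). They also showed that combining the rank with a count of nonzero entries or columns is nearly optimal for Gaussian linear measurements. Between these extremes, Kümmerle and Maly [9] proved local convergence of a reweighted method for logarithmic surrogates of rank and row sparsity. Nearly linear rates are also known for lifted penalties of other kinds, which force rank one [10] or encode both structures in one atomic norm [11].

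This leaves the question of how much nonconvexity is needed to remove the $k^2$ barrier. We answer it for (1.2) with upper and lower bounds that match up to powers of $\log n$. When $n\ge k^{2/q}$, signals with entries of comparable size require $k^\alpha$ measurements, where
$$\alpha=\max\Big\{1,\ \frac{4P+2}{4P+1+4PQ}\Big\},\qquad P=\frac1p-1,\quad Q=\frac1q-1.\tag{1.3}$$
Thus the rate is nearly linear exactly when $PQ\ge1/4$, and making only one penalty nonconvex never suffices. Exact recovery of all $k$-sparse signals meets a second obstruction when $q>1/2$, and we determine its exponent as well.

## 2. Notations

We write $B_{I,J}$ for the restriction of a matrix to $I\times J$, padded with zeros when convenient, and $A_T$ for the columns of $A$ indexed by $T$. The operator norm is $\|\cdot\|$. Set $\|B\|_p^p=\sum_{j,l}|B_{jl}|^p$, and $\|Y\|_{S_q}^q=\operatorname{Tr}Y^q$ for $Y\succeq0$. The *mass* of row $j$ is $\sum_l|B_{jl}|^p$. With $P,Q$ as in (1.3), put
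$$\kappa=2P+1=\frac{2-p}{p},\qquad R=k^{2-p}=k^{\kappa p},\qquad L=\log(en).$$
Constants $C,c>0$, and those implicit in $\lesssim$, depend only on $p$ and $q$. A *Gaussian matrix* has independent standard complex Gaussian entries, and $A$ is always such a matrix.

Both $\|\cdot\|_p^p$ and $\|\cdot\|_{S_q}^q$ are subadditive. On positive semidefinite matrices, $\|\cdot\|_{S_q}$ is monotone and does not increase under $Y\mapsto DYD^*$ with $\|D\|\le1$ [12]. If $B$ has at most $N$ nonzero entries, Hölder's inequality gives
$$\|B\|_p\le N^{\kappa/2}\|B\|_F,\qquad \|B\|_1\le\|B\|_p^{1/\kappa}\|B\|_F^{1-1/\kappa}.\tag{2.1}$$
If $Y\succeq0$ has diagonal entries at most $D$ and row masses at most $\rho$, then
$$\|Y\|\le\rho D^{1-p},\qquad \operatorname{Tr}Y\le\|Y\|^{1-q}\|Y\|_{S_q}^q.\tag{2.2}$$
The first bound follows by comparing $\|Y\|$ with the largest absolute row sum. We also use $(Yw)(Yw)^*\preceq(w^*Yw)Y$.

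Besides Gaussian concentration, we use the following standard facts [13].

- By Bernstein's inequality, a sum of $r$ independent centered variables of $\psi_1$-norm at most one is $O(L\sqrt r)$ with probability at least $1-(en)^{-10}$.
- An $M\times N$ Gaussian matrix has expected norm $O(\sqrt M+\sqrt N)$.
- If $N\ge C_1M$ for a suitable absolute constant $C_1$, its smallest singular value is at least $\sqrt N/2$ with probability at least $1-2e^{-cN}$.

## 3. Main Results

Put $\gamma=(1/2-2PQ)/\kappa$, so that $\gamma+Q=(Q+1/2)/\kappa$. The first threshold is
$$m_1=\begin{cases}k,&PQ\ge1/4,\\[2pt] \min\big\{k^{1/(1-\gamma)},\ k(n/k)^{\gamma/(\gamma+Q)}\big\},&PQ<1/4.\end{cases}$$
Put $\xi=(1-Q)(1+qP)=1-Q+(2q-1)P$. The second threshold is
$$m_2=\max\big\{m_1,\ \min\{n,k^\beta\}\big\},\qquad \beta=\begin{cases}1+\dfrac{\xi}{\xi+2Q},&p<1\text{ and }q>1/2,\\[4pt]1,&\text{otherwise.}\end{cases}$$
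We have $k\le m_1\le m_2\le n$. If $n\ge k^{2/q}$, then $m_1=k^\alpha$ and $m_2=k^{\max\{\alpha,\beta\}}$.

Every solution of (1.2) lies in
$$\mathcal C(x)=\{Z\succeq0:\ \|Z\|_p\le\|xx^*\|_p,\ \|Z\|_{S_q}\le\|x\|_2^2\}.$$
The following sets take the place of the sparse rank-two matrices used in [3, 4].

**Definition 3.1.** Let $\mathcal K$ be the set of $Y\succeq0$ such that $\|Y\|_{S_q}\le1$ and $\|Y_{S^c,S^c}\|_p\le k^\kappa$ for some $S$ with $|S|=k$. For $s\ge k$, let
$$\mathcal V_s=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt s\},\qquad \mathcal D_s=\{Y+uh^*+hu^*:\ Y\in\mathcal K,\ u,h\in\mathcal V_s\}.$$

Our first theorem is deterministic and locates the possible errors.

**Theorem 3.1.** *Let $x$ be a $k$-sparse unit vector, $Z\in\mathcal C(x)$ and $H=Z-xx^*$. Then $H\in C\|H\|_F\,\mathcal D_s$ for each of the two choices*
$$s=k^2\|x\|_\infty^2\qquad\text{and}\qquad s=L^C\min\{n,k^\beta\}.$$

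The second is a lower isometry estimate with no restriction on the rank.

**Theorem 3.2.** *Let $0<\eta\le1$, $s\ge k$ and $m\ge C(L/\eta)^C(m_1+s)$. With probability at least $1-e^{-c\eta^2m}$,*
$$\|H\|_F\le\frac Cm\|\mathcal A(H)\|_1+\eta\qquad\text{for all }H\in\mathcal D_s.$$

Call a nonzero $k$-sparse vector *$\mu$-flat* if $\|x\|_\infty\le\mu\|x\|_2/\sqrt k$. The threshold $m_1$ governs exact recovery of flat signals and approximate recovery of all signals.

**Theorem 3.3.** *Let $0<\eta\le1$ and $\mu\ge1$.*

*(i) If $m\ge C(L/\eta)^Cm_1$, then with probability at least $1-e^{-c\eta^2m}$, for every $k$-sparse $x$, every solution $Z^\#$ of (1.2) satisfies $\|Z^\#-xx^*\|_F\le\eta\|x\|_2^2$.*

*(ii) If $m\ge CL^C(m_1+\mu^2k)$, then with probability at least $1-e^{-cm}$, every $\mu$-flat $x$ satisfies*
$$\|Z-xx^*\|_F\le\frac Cm\|\mathcal A(Z-xx^*)\|_1\qquad\text{for all }Z\in\mathcal C(x).\tag{3.1}$$
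*In particular, $xx^*$ is the unique solution of (1.2).*

*(iii) Fix a $1$-flat unit vector $x$, and let $m\le c\eta^2m_1$. With probability at least $1-C/(\eta^2m_1)$, there is $Z\succeq0$ with*
$$\mathcal A(Z)=y,\qquad\|Z\|_p\le\eta\|xx^*\|_p,\qquad\|Z\|_{S_q}\le\eta,$$
*and every solution of (1.2) satisfies $x^*Z^\#x\le\eta^{1/\kappa}$.*

The threshold $m_2$ governs exact recovery of all signals.

**Theorem 3.4.** *(i) If $m\ge CL^Cm_2$, then with probability at least $1-e^{-cm}$, (3.1) holds for every $k$-sparse $x$.*

*(ii) If $k\ge C$ and $m\le m_2/(\log k)^C$, then with probability at least $1-C/\log k$ there are a $k$-sparse $x$ and a matrix $Z\succeq0$ with*
$$\mathcal A(Z)=\mathcal A(xx^*),\qquad\|Z\|_p<\|xx^*\|_p,\qquad\|Z\|_{S_q}<\|xx^*\|_{S_q}.$$

**Remark 3.1.** The matrices in the lower bounds improve both quasi-norms. These bounds therefore also apply to $\|Z\|_p^p+\lambda\|Z\|_{S_q}^q$, however $\lambda\ge0$ is tuned.

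The upper bounds are stable under noise. If $y=\mathcal A(xx^*)+e$ and the constraint is relaxed to $\|\mathcal A(Z)-y\|_1\le\|e\|_1$, then (3.1) gives an error $O(\|e\|_1/m)$.

## 4. Examples

The table lists the exponent of $k$ in the sampling complexity when $n\ge k^{2/q}$.

| $(p,q)$ | Flat signals | All signals, exact recovery |
|---|---|---|
| $(1,q)$ | $2$ | $2$ |
| $(p,1)$ | $(4-2p)/(4-3p)$ | $2$ |
| $(2/3,2/3)$ | $1$ | $7/5$ |
| $(4/5,1/2)$ | $1$ | $1$ |

The experiments in [4] use $q=1$ and Gaussian nonzero entries. Such signals are $O(\sqrt{\log k})$-flat with high probability. For the values $p=0.7,\ 0.5,\ 0.1$ used there, the exponents are $26/19$, $6/5$ and $38/37$. Decreasing $p$ thus saves a power of $k$ on these signals, although no fixed $p$ reaches the rate of the vector model. For exact recovery of all signals, it saves at most logarithmic factors.

These statements concern global minimizers. We do not claim that the reweighted iteration finds them, and we have not optimized the powers of $L$.

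## 5. Proofs

### 5.1. Proof of Theorem 3.1

Put $\chi=(p+q-pq)/(2-p)\in(0,1]$, so that $\xi=(1-Q)\kappa\chi$.

**Lemma 5.1.** *Suppose that $uu^*\preceq Y$, $\|Y\|_{S_q}\le1$, $\|Y\|_p\le k^\kappa$ and $\|u\|_2^2\le\lambda$, where $0<\lambda\le1$. Then $\|u\|_1^2\lesssim L^2k\lambda^{1-\chi}$.*

*Proof.* Let $\theta_N$ be the $N$-th largest modulus of an entry of $u$, and suppose $\theta_N>0$. Among the $N$ leading indices, at least $N/2$ have row mass at most $2R/N$ in $Y$. Let $D>0$ be a median of $Y_{jj}$ over these indices. They contain sets $I_-$ and $I_+$, each of size at least $N/4$, on which $Y_{jj}\le D$ and $Y_{jj}\ge D$, respectively. Put $\omega=2RD^{1-p}/N$.

Applying (2.2) on $I_-$ gives $N\theta_N^2/4\le\omega$. On $I_+$, scale rows and columns down until all diagonal entries equal $D$. This increases neither the masses nor the Schatten quasi-norm, so (2.2) gives $ND/4\le\omega^{1-q}$. Substituting into the definition of $\omega$, we obtain
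$$\omega^{p+q-pq}\le8(k/N)^{2-p},\qquad\text{hence}\qquad N\theta_N^2\lesssim(k/N)^{1/\chi}.$$
Let $N_0=k\lambda^{-\chi}$. The indices $N\le N_0$ contribute at most $\sqrt{\lambda N_0}$ to $\|u\|_1$. For $N>N_0$, we have $(k/N)^{1/\chi}\le\lambda N_0/N$, so $\theta_N\lesssim\sqrt{\lambda N_0}/N$. Summing proves the lemma. □

*Proof of Theorem 3.1.* Assume $\varepsilon=\|H\|_F>0$, and note that $\varepsilon\le2$. Choose $S\supset\operatorname{supp}x$ with $|S|=k$. With $\Pi=I-xx^*$, write
$$H=Y+xh^*+hx^*,\qquad Y=\Pi Z\Pi\succeq0,\qquad h=(I-\tfrac12xx^*)Hx.$$
Then $\|h\|_2\le\varepsilon$. Set $\zeta=\varepsilon^{\min\{1,Q\}}\le2$ and $\delta=\|x\|_p/k^{\kappa/2}\le1$.

Let $Z=\lambda uu^*+W$, where $\lambda$ is the top eigenvalue and $u$ is a unit eigenvector. Since $1-\varepsilon\le\lambda\le1$, we have $\|W\|_{S_q}^q\le1-\lambda^q\le\varepsilon$. Also $\lambda\Pi u=\Pi Hu$. This gives $\lambda\|\Pi u\|_2^2\le4\varepsilon^2$ when $\varepsilon\le1/2$, and the same bound is trivial otherwise. Hence
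$$\|Y\|_F\le\|Y\|_{S_q}\lesssim\varepsilon^2+\varepsilon^{1/q}\lesssim\varepsilon\zeta.\tag{5.1}$$
Let $E=Z-Z_{S,S}=H-H_{S,S}$. Then
$$\|E\|_p^p\le\|xx^*\|_p^p-\|Z_{S,S}\|_p^p\le\|H_{S,S}\|_p^p.$$
Since $H_{S,S}=Y_{S,S}+xh_S^*+h_Sx^*$, (2.1) and (5.1) yield
$$\|E\|_p\lesssim k^\kappa\varepsilon(\zeta+\delta).\tag{5.2}$$
As $Y_{S^c,S^c}=Z_{S^c,S^c}$, it follows that $Y\in C\varepsilon\mathcal K$.

We have $\|h_S\|_1\le\sqrt k\,\varepsilon$, so it remains to estimate $v=h_{S^c}=(Zx)_{S^c}$. By (2.1) and (5.2),
$$\|v\|_1\le\|x\|_\infty\|E\|_1\lesssim\|x\|_\infty\,k\varepsilon(\zeta+\delta)^{1/\kappa}.\tag{5.3}$$
This proves the assertion for $s=k^2\|x\|_\infty^2$. Since $\|v\|_1\le\sqrt n\,\varepsilon$, the other assertion follows once we show $\|v\|_1\lesssim L^C\varepsilon k^{\beta/2}$.

**(a) The case $p=1$.** The vector $w=Zx=x+Hx$ satisfies $ww^*\preceq Z$. Testing against the vector of phases of $w$ gives $\|w\|_1^2\le\|Z\|_1\le\|x\|_1^2$. Therefore $\|v\|_1\le\|(Hx)_S\|_1\le\sqrt k\,\varepsilon$.

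**(b) The case $p<1$, $\delta\ge\zeta$.** Since $\sum_{b\le k}1/b\le L$, there is $b\le k$ for which the $b$-th largest modulus $\theta$ of an entry of $x$ satisfies $b\theta^p\ge\|x\|_p^p/L$. Thus
$$\theta^{-1}\le L^{1/p}\delta^{-1}\sqrt b\,(b/k)^{\kappa/2}.$$
Let $I$ contain the $b$ leading indices. For $j\notin S$ and $i\in I$, define
$$F_{ji}=Z_{ji}/\bar x_i=v_j+Y_{ji}/\bar x_i.$$
By (5.2) and (5.1), respectively,
$$\|F\|_p\lesssim L^{1/p}\varepsilon\sqrt b\,(kb)^{\kappa/2},\qquad\|F\|_F\lesssim L^{1/p}\varepsilon\sqrt b.$$
Hence $\|F\|_1/b\lesssim L^{1/p}\varepsilon\sqrt k$ by (2.1).

The average of the columns of $F$ is $v+v'$, where $v'=(Yw)_{S^c}$ and $w_i=\mathbf 1_{i\in I}/(b\bar x_i)$. Moreover,
$$v'v'^*\preceq(w^*Yw)Y_{S^c,S^c},\qquad w^*Yw\le\frac{\|Y\|}{b\theta^2}\lesssim\frac{L^{2/p}\varepsilon}{\delta}.$$
Lemma 5.1, applied to $Y_{S^c,S^c}/(C\varepsilon\delta)$ with $\lambda=1$, gives $\|v'\|_1\lesssim L^{1+1/p}\varepsilon\sqrt k$. The same bound follows for $v$.

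**(c) The case $p<1$, $\delta<\zeta$.** We have $vv^*\preceq Z_{S^c,S^c}=Y_{S^c,S^c}$. Apply Lemma 5.1 to $Y_{S^c,S^c}/(C\varepsilon\zeta)$ with $\lambda=\varepsilon/(C\zeta)\le1$. Together with (5.3), this gives
$$\|v\|_1^2\lesssim L^2\varepsilon^2\min\{k(\zeta/\varepsilon)^\chi,\ k^2\zeta^{2/\kappa}\}.$$
If $q\le1/2$, then $\zeta=\varepsilon$ and the first term equals $k$. If $q>1/2$, the two terms are $k\varepsilon^{-\xi/\kappa}$ and $k^2\varepsilon^{2Q/\kappa}$. Their geometric mean with weights $2Q/(\xi+2Q)$ and $\xi/(\xi+2Q)$ equals $k^\beta$. □

### 5.2. Proof of Theorem 3.2

We approximate blocks of $Y\in\mathcal K$ by low-rank matrices, using Maurey's empirical method [14], and then threshold the approximations. The rank controls the number of approximants, while the $\ell_p$ bound controls their sparsity. A chaining argument uses both properties, and Mendelson's small-ball method [15] completes the proof.

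#### 5.2.1. Auxiliary Results

For independent $M\times n$ Gaussian matrices $G,G'$, put $X_M(B)=\operatorname{Tr}(GBG'^*)$. Gaussian concentration and a union bound give, for $d\ge1$,
$$\mathbb E\max_{|T|\le d}\|G_T\|\lesssim\sqrt{M+dL},\qquad\mathbb E\max_{|T|\le d}\|G_T'^*G_T\|\lesssim\sqrt{(M+dL)dL}.\tag{5.4}$$
For the second estimate, condition on $G$ and project $G'_T$ onto the range of $G_T$. In particular, the largest modulus of an entry of $G'^*G$ has expectation $O(L\sqrt M)$.

For any bounded family of Hermitian matrices and any fixed signs $\epsilon_i$,
$$\mathbb E\sup_H\Big|\sum_{i\le M}\epsilon_i(a_i^*Ha_i-\operatorname{Tr}H)\Big|\le2\,\mathbb E\sup_H|X_M(H)|.\tag{5.5}$$
Indeed, by Jensen's inequality we may replace $\operatorname{Tr}H$ by $b_i^*Hb_i$, where $b_i$ is an independent copy of $a_i$. The summand becomes $2\operatorname{Re}g_i^*Hg_i'$, where $g_i=(a_i+b_i)/\sqrt2$ and $g'_i=\epsilon_i(a_i-b_i)/\sqrt2$ are independent Gaussian vectors.

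The definition of $m_1$ enters through
$$\min\{kr^\gamma,\ nr^{-Q}\}\le m_1\qquad(1\le r\le m_1).\tag{5.6}$$
This is clear if $\gamma\le0$. If $\gamma>0$, then $kr^\gamma\le k^{1/(1-\gamma)}$. The minimum is also at most the geometric mean with weights $Q/(\gamma+Q)$ and $\gamma/(\gamma+Q)$, which equals $k(n/k)^{\gamma/(\gamma+Q)}$.

Below, $N$ and $N'$ range over the powers of two in $[1,n]$.

**Lemma 5.2.** *Let $Y\in\mathcal K$, with $S$ as in Definition 3.1, and put $Y'=Y_{S^c,S^c}$. There is a partition of $S^c$ into sets $I_N$, with $|I_N|\le N$, having the following properties.*

*(i) The rows of $Y'$ in $I_N$ have mass at most $2R/N$, and $|Y_{jl}|\le2/\sqrt{NN'}$ on $I_N\times I_{N'}$.*

*(ii) $\operatorname{Tr}Y_{I_N,I_N}\le4(k/N)^{1-q}$ for $N\ge k$.*

*(iii) For each integer $r\ge1$, some matrix of rank at most $2r$ approximates $Y_{I_N,I_{N'}}$ entrywise within $CLr^{-Q-1/2}/\sqrt{NN'}$.*

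*Proof.* Give $j\in S^c$ the weight $(Y'^q)_{jj}+R^{-1}\sum_l|Y'_{jl}|^p$. The weights sum to at most $2$. Sort them in decreasing order, and let $I_N$ contain the indices in positions $N,\dots,2N-1$. Their weights are at most $2/N$. Since $Y'\preceq Y'^q$, (i) follows. By (2.2), $\|Y_{I_N,I_N}\|\le4(k/N)^{2-p}$, and (ii) follows as well.

For (iii), let $W$ be what remains of $Y'$ after its $r$ leading eigencomponents are removed. Its eigenvalues are at most $r^{-1/q}$. Hence $W\preceq r^{-Q}Y'^q$, and $W_{jj}\le2r^{-Q}/N$ on $I_N$. Take the sample covariance of $r$ Gaussian vectors with covariance $W$. By Bernstein's inequality, with positive probability it approximates every $W_{jl}$ within $CL\sqrt{W_{jj}W_{ll}/r}$. Add back the leading eigencomponents. □

Fix such a partition for each $Y\in\mathcal K$. In the suprema below, the partition varies with $Y$.

**Lemma 5.3.** *Let $M\ge m_1$. Suppose that either $N=N'$, or $q=1$ and $m_1<N\le N'$. Then*
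$$\mathbb E\sup_{Y\in\mathcal K}|X_M(Y_{I_N,I_{N'}})|\lesssim L^3\sqrt{Mm_1}.$$

*Proof.* Write $B=Y_{I_N,I_{N'}}$ and $\theta_r=r^{-Q-1/2}/\sqrt{NN'}$, where $r\le n$ is a power of two.

Round the approximation in Lemma 5.2(iii) to a $\theta_r$-net of bounded matrices of rank at most $2r$ on $I_N\times I_{N'}$. The radius and the inverse precision are at most $(en)^C$, so the net can be chosen with at most $\exp(CN'rL)$ points [16, Lemma 3.1]. Allowing all choices of the two index sets preserves this bound. We obtain matrices $\widetilde B_r$, from a deterministic family of that size, which approximate $B$ entrywise within $\Lambda\theta_r$, where $\Lambda=CL\ge1$.

Let $B_r$ keep the entries of $\widetilde B_r$ of modulus greater than $2\Lambda\theta_r$, with all other entries zero. Then
$$\operatorname{supp}B_r\subset\{(j,l):|B_{jl}|>\theta_r\},\qquad|(B-B_r)_{jl}|\le\min\{|B_{jl}|,3\Lambda\theta_r\}.\tag{5.7}$$
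Put $B_{1/2}=0$ and $\Delta_r=B_r-B_{r/2}$. By (5.7) and Lemma 5.2(i), the entries of $\Delta_r$ are $O(L\theta_r)$, and each column has at most
$$d_r=\min\{N,\ 2R\theta_r^{-p}/N'\}$$
nonzero entries. Thus $\|\Delta_r\|_F\lesssim L\theta_r\sqrt{N'd_r}$, and there are at most $\exp(CN'rL)$ possible matrices $\Delta_r$.

Given $G$, the variable $X_M(\Delta_r)$ is Gaussian with standard deviation
$$\|G\Delta_r\|_F\le\max_{|T|\le d_r}\|G_T\|\,\|\Delta_r\|_F.$$
The Gaussian maximal inequality and (5.4) therefore give
$$\mathbb E\max|X_M(\Delta_r)|\lesssim L^2r^{-Q}\sqrt{(M+d_r)\,d_rN'/N}.\tag{5.8}$$

Suppose first that $N=N'$. Combining the two bounds in the definition of $d_r$,
$$d_r^{2-p}\le N^{1-p}\cdot2R\theta_r^{-p}/N=2Rr^{p(Q+1/2)},$$
so $d_r\le2kr^{\gamma+Q}$. Also $d_r\le n$. By (5.6), $d_rr^{-Q}\le2m_1$ for $r\le m_1$. We use exactly these scales, and for each of them (5.8) is $O(L^2\sqrt{Mm_1})$. At the last scale, $r>m_1/2$, and (5.7) gives
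$$\|B-B_r\|_1\lesssim L\min\{N^2\theta_r,\ R\theta_r^{1-p}\}\le Ld_rr^{-Q-1/2}\lesssim L\sqrt{m_1}.$$

Suppose next that $q=1$ and $m_1<N\le N'$. Then $m_1<n$, so $m_1=k^{(4-2p)/(4-3p)}$ and $R=m_1^{2-3p/2}$. We use the scales with $\theta_r\ge\theta_*:=m_1^{-3/2}$. They satisfy $r\le m_1$ and $N'd_r\le2m_1^2$. Hence $d_r\le d_rN'/N\le2m_1$, and (5.8) is again $O(L^2\sqrt{Mm_1})$. By (5.7), the final remainder has $\ell_1$-norm
$$O(LR\theta_*^{1-p})=O(L\sqrt{m_1}).$$
If there is no such scale, this bound holds for $B$ itself, whose entries are then at most $2\theta_*$.

In both cases there are $O(L)$ scales. The remainder contributes $O(L^2\sqrt{Mm_1})$ by the bound on the entries of $G'^*G$. □

**Lemma 5.4.** *If $m\ge16L^2m_1$, then $\mathbb E\sup_{Y\in\mathcal K}|X_m(Y)|\lesssim L^5m(m_1/m)^c$.*

*Proof.* Choose a power of two $t$ with $\sqrt{mm_1}\le t<2\sqrt{mm_1}$. Then $t>m_1$ and $2tL\le m$. For each $Y$, let $T=S\cup\bigcup_{N<t}I_N$, so that $|T|\le2t$. Write $Y=UU^*$, and let $U_I$ be the restriction of $U$ to the rows in $I$. Then
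$$X_m(Y_{I,J})=\langle G'U_J,GU_I\rangle,\qquad\|U\|_F\le1.$$
For $N\ge t$, define $f_N(G)=\sup_Y\|GU_{I_N}\|_F$. This function is $1$-Lipschitz in the Frobenius norm. If $G$ has $M\ge m_1$ rows, then (5.5), Lemma 5.2(ii) and Lemma 5.3 give
$$\mathbb Ef_N(G)^2\lesssim M(k/t)^{1-q}+L^3\sqrt{Mm_1}.\tag{5.9}$$
We bound the expected supremum for three kinds of blocks. Their adjoints are handled by exchanging $G$ and $G'$.

**(a) The block $T\times T$.** We have $|X_m(Y_{T,T})|\le\|G_T'^*G_T\|$. By (5.4), the contribution is $O(\sqrt{mtL})$.

**(b) The blocks $T\times I_N$ with $N\ge t$.** Given $G$, choose $V_T\in\mathbb C^{m\times2t}$ with orthonormal columns whose span contains the range of $G_T$. Then
$$|X_m(Y_{T,I_N})|\le\|G_T\|\,f_N(V_T^*G').$$
Each $V_T^*G'$ is a Gaussian matrix with $2t$ rows. By (5.9), concentration and a union bound over $T$, the conditional expectation of $\max_Tf_N(V_T^*G')$ is $O(L^{3/2}\sqrt t)$. Using (5.4) and summing over $N$ gives $O(L^{5/2}\sqrt{mt})$.

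**(c) The blocks $I_N\times I_{N'}$ with $N,N'\ge t$.** If $q=1$, Lemma 5.3 gives a total of $O(L^5\sqrt{mm_1})$. If $q<1$, use $|X_m(Y_{I_N,I_{N'}})|\le f_N(G)f_{N'}(G')$. By (5.9), the total is
$$O\big(L^2m(k/t)^{1-q}+L^5\sqrt{mm_1}\big).$$

Both $t/m$ and $k/t$ are $O(\sqrt{m_1/m})$, so the lemma follows. □

#### 5.2.2. Completion of the Proof

Every vector in $\mathcal V_s$ lies in twice the convex hull of the $\lceil s\rceil$-sparse unit vectors [17, Lemma 3.1]. By (5.4) and Lemma 5.4,
$$\mathbb E\sup_{H\in\mathcal D_s}|X_m(H)|\lesssim L^5m(m_1/m)^c+\sqrt{(m+sL)sL}.\tag{5.10}$$
Every $H\in\mathcal D_s$ satisfies $\|H\|_F\le3$ and $|\operatorname{Tr}H|\le3$. Put $\psi(t)=\min\{|t|,1\}$. We have $\mathbb E(a_1^*Ha_1)^2=\|H\|_F^2+(\operatorname{Tr}H)^2$, and the $L^4$-norm of a quadratic Gaussian polynomial is at most three times its $L^2$-norm. The Paley–Zygmund inequality therefore gives
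$$\mathbb E\psi(a_1^*Ha_1)\ge c_0\|H\|_F$$
with an absolute constant $c_0>0$. Let
$$\Phi=\sup_{H\in\mathcal D_s}\Big(\mathbb E\psi(a_1^*Ha_1)-\frac1m\sum_i\psi(a_i^*Ha_i)\Big).$$
Symmetrization, the contraction principle [18] and (5.5) yield
$$\mathbb E\Phi\lesssim m^{-1/2}+m^{-1}\,\mathbb E\sup_{H\in\mathcal D_s}|X_m(H)|.$$
By (5.10) and the assumption on $m$, we have $\mathbb E\Phi\le c_0\eta/2$. The bounded differences inequality gives $\Phi\le c_0\eta$ with probability at least $1-e^{-c\eta^2m}$. On this event,
$$c_0\|H\|_F\le m^{-1}\|\mathcal A(H)\|_1+c_0\eta\qquad\text{for all }H\in\mathcal D_s.\qquad\square$$

### 5.3. Proof of Theorem 3.3

By homogeneity, assume $\|x\|_2=1$.

(i) Since $\|xx^*\|_p\le k^\kappa$, we have $\mathcal C(x)\subset\mathcal K$. Taking $u=x$ and $h=-x/2$ in Definition 3.1 shows that $Z^\#-xx^*\in\mathcal D_k$. Apply Theorem 3.2.

(ii) Let $C_2\ge1$ be the constant in Theorem 3.1. If $H=Z-xx^*\ne0$, then $H/(C_2\|H\|_F)\in\mathcal D_{\mu^2k}$. Theorem 3.2 with $\eta=1/(2C_2)$ gives (3.1).

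(iii) A matrix that fits more measurements also fits fewer, so we may take $m=\lfloor c\eta^2m_1\rfloor$. Let $r=1$ if $\gamma\le0$, and $r=(m_1/k)^{1/\gamma}$ otherwise. The definition of $m_1$ gives
$$1\le r\le m_1,\qquad m_1r^Q\le n,\qquad m_1r^{-\gamma}=k.$$
Fix a set $T$ of $N=\lfloor m_1r^Q\rfloor$ coordinates. With the stated probability, $\|y\|_2^2\le3m$ by Chebyshev's inequality, and $A_T$ has a right inverse with $\|A_T^+\|^2\le4/N$.

Divide the measurements into $\lceil r\rceil$ groups, possibly empty, of size at most $2m_1/r$. Let $W\in\mathbb R^{m\times\lceil r\rceil}$ have $W_{ij}=\sqrt{y_i}$ if $i$ is in group $j$, and $W_{ij}=0$ otherwise. Define, on $T\times T$,
$$Z=A_T^+WW^*(A_T^+)^*.$$
Then $Z\succeq0$, $\mathcal A(Z)=y$ and $\operatorname{rank}Z\le2r$. Cauchy–Schwarz within each group gives $\|WW^*\|_F^2\le(2m_1/r)\|y\|_2^2$. Therefore
$$\|Z\|_F\lesssim\sqrt{m/m_1}\;r^{-Q-1/2}.$$
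Since $\kappa Q-Q-1/2=-\kappa\gamma$, it follows that
$$\|Z\|_{S_q}\le(2r)^{Q+1/2}\|Z\|_F\lesssim\sqrt{m/m_1},\qquad\|Z\|_p\le N^\kappa\|Z\|_F\lesssim\sqrt{m/m_1}\;k^\kappa.$$
As $\|xx^*\|_p=k^\kappa$, the required bounds hold when $c$ is small.

Finally, every solution has $\|Z^\#\|_p\le\eta k^\kappa$ and $\|Z^\#\|_F\le1$. By (2.1), $x^*Z^\#x\le\|Z^\#\|_1/k\le\eta^{1/\kappa}$. □

### 5.4. Proof of Theorem 3.4

Part (i) follows in the same way as Theorem 3.3(ii), with the second choice of $s$ in Theorem 3.1.

For part (ii), if $m_2=m_1$, apply Theorem 3.3(iii) with $\eta=1/2$. Otherwise $p<1$, $q>1/2$ and $m_2=\min\{n,k^\beta\}$. Replace $k$ by $\min\{k,\lfloor n^{1/\beta}\rfloor\}$, which changes $\log k$ by a bounded factor. After discarding coordinates and adding measurements, it suffices to treat
$$n=\lfloor k^\beta\rfloor,\qquad m=\lfloor k^\beta/L^{C_*}\rfloor,$$
where $C_*$ is a large constant and $k$ is sufficiently large. Now $L\asymp\log k$.

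The signal will have one large entry and many small ones. Splitting the small entries into two diagonal blocks lowers the $\ell_p$ quasi-norm. We spend this gain on corrections that restore the measurements. Each correction uses fresh randomness, as in the golfing scheme of Gross [19], but here it comes from new columns of $A$.

**(a) Parameters.** Set
$$\varepsilon=k^{-\kappa/(\xi+2Q)},\quad\tau=\varepsilon^{1/q},\quad b=\lceil\varepsilon^{1-2q}\rceil,\quad d=\lceil L^{12}m/b\rceil,\quad\sigma=\tau k^{-2\kappa},$$
and let $K=\lceil\log_2(1/\sigma)\rceil\lesssim L$. From $k^\beta=k\varepsilon^{-\xi/\kappa}=k^2\varepsilon^{2Q/\kappa}$, we obtain
$$k^{\beta\kappa/2}\varepsilon=k^\kappa\tau,\qquad b^{-P}k^{\beta\kappa}\varepsilon^2\le k^\kappa\tau.\tag{5.11}$$
Since $2q-1\le1/q\le3-2q$ for $1/2<q\le1$,
$$\tau\le\varepsilon,\qquad b\tau\le2,\qquad b\varepsilon^2\le2\tau,\qquad b\varepsilon^{2q}\le2\varepsilon.\tag{5.12}$$
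Each of $\varepsilon$, $\varepsilon^2/\tau$, $k^{\beta-1}\tau$ and $b/k^\beta$ is $O(k^{-c})$. For the last two, use $\xi/\kappa\le\chi<1$ and $(2q-1)\kappa<2\xi+2Q$, respectively. In particular, $bd\asymp L^{12}m$.

Let $g=Ae_1$ and $\Omega=\{i:|g_i|^2<L^2\tau\}$. The variables $|g_i|^2$ are standard exponential. Markov's inequality and a union bound show that, with probability $1-O(1/L)$,
$$|\Omega|\le L^3\tau m,\qquad\sum_{i\notin\Omega}|g_i|^{-2}\le L^2m,\qquad\max_i|g_i|^2\le3L.\tag{5.13}$$
On this event, $|\Omega|=o(k)$ and $|\Omega|\le d$. Given $g$ and the rows indexed by $\Omega$, the other entries of $A$ remain independent Gaussians. The further events used below fail with total probability $O(1/k)$.

Reserve the following disjoint blocks in $\{2,\dots,n\}$: two of size $\lfloor(k-1)/2\rfloor$, one of size $k$, one of size $\lceil C_1m\rceil$, and $Kb$ of size $2d$. They fit when $C_*\ge14$.

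**(b) The signal and the competing matrix.** On each of the first two blocks, the vectors annihilated by the rows in $\Omega$ form a subspace of dimension at least $k/4$. An extreme point of its intersection with the $\ell_\infty$ unit ball has at least $k/4$ unimodular entries. Otherwise it could be perturbed in both directions by a vector of the subspace vanishing on those entries. Rescaling two such points gives $u_1,u_2$ with
$$\|u_1\|_p^2=\|u_2\|_p^2=\nu:=k^\kappa\tau/L^4,\qquad\|u_j\|_2^2\lesssim\tau/L^4.$$
Take $x=e_1+u_1+u_2$ and $y=\mathcal A(xx^*)$.

Since $p<1$, we can fix $\pi_0\in(2^{-1/p},1/2)$. Put $\pi_1=(1/2-\pi_0)/(Kb)$ and $\varepsilon_0=\varepsilon/L$. We will construct
$$Z=(1-\varepsilon_0)e_1e_1^*+e_1z^*+ze_1^*+D+f_0f_0^*+ff^*,$$
where
$$z=u_1+u_2+v,\qquad v=\sum_{\ell\le K,\,j\le b}v_{\ell j},\qquad D=\frac{u_1u_1^*+u_2u_2^*}{\pi_0}+\sum_{\ell,j}\frac{v_{\ell j}v_{\ell j}^*}{\pi_1}.$$
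Each $v_{\ell j}$ is supported on its own block of size $2d$ and is annihilated by the rows in $\Omega$.

Because $2\pi_0+Kb\pi_1\le1-\varepsilon_0$, Cauchy–Schwarz gives $zz^*\preceq(1-\varepsilon_0)D$. With $\tilde z=\sqrt{1-\varepsilon_0}\,e_1+z/\sqrt{1-\varepsilon_0}$, we conclude that
$$0\preceq Z\preceq\tilde z\tilde z^*+D+f_0f_0^*+ff^*.\tag{5.14}$$

**(c) Matching the measurements.** On the block of size $k$, let $f_0$ be the least-norm solution of $(Af_0)_i=\sqrt{\varepsilon_0}\,g_i$ for $i\in\Omega$. The singular value bound gives $\|f_0\|_2^2\lesssim L\varepsilon\tau$.

Let $Z_\ell$ be defined as $Z$, but without $f$ and with only the vectors $v_{\ell'j}$ for $\ell'\le\ell$. Then $\mathcal A(Z_\ell)_i=|g_i|^2=y_i$ for $i\in\Omega$. For $i\notin\Omega$, put $\rho_i^{(\ell)}=y_i-\mathcal A(Z_\ell)_i-\sigma$. We choose the corrections so that
$$|\rho_i^{(\ell)}|\le2^{-\ell}(\varepsilon|g_i|+\tau).\tag{5.15}$$
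Under the conditioning in (a), the vectors $u_1,u_2,f_0$ are fixed. Gaussian tail bounds give $\rho_i^{(0)}=\varepsilon_0|g_i|^2+o(\tau)$ uniformly in $i\notin\Omega$. By (5.13), this proves (5.15) for $\ell=0$.

Assume (5.15) for some $\ell<K$, and set $\omega_i=\rho_i^{(\ell)}/(2\bar g_i)$ for $i\notin\Omega$. By the definition of $\Omega$ and (5.13),
$$|\omega_i|^2\le4^{-\ell}(\varepsilon^2+\tau/L^2),\qquad\|\omega\|_2\lesssim2^{-\ell}L\varepsilon\sqrt m.$$
Take $b$ unused blocks of size $2d$. For the $j$-th block, choose an isometry $V_j$ from $\mathbb C^d$ into the vectors supported there and annihilated by the rows in $\Omega$, depending only on those rows. The rows of $AV_j$ outside $\Omega$ form a Gaussian matrix $G_j$. These matrices are conditionally independent of one another and of $\omega$. Set
$$v_{\ell+1,j}=\frac{V_jG_j^*\omega}{bd}.$$
The entry $(G_jG_j^*\omega)_i$ is a sum of $d$ independent terms, each with mean $\omega_i$ and $\psi_1$-norm $O(\|\omega\|_2)$. Since $\|\omega\|_2/\sqrt{bd}\lesssim2^{-\ell}\varepsilon L^{-5}$, Bernstein's inequality gives
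$$\Big|(Av_{\ell+1,j})_i-\frac{\omega_i}b\Big|+\|v_{\ell+1,j}\|_2\lesssim\frac{2^{-\ell}\varepsilon}{L^4\sqrt b},\qquad\Big|\sum_j(Av_{\ell+1,j})_i-\omega_i\Big|\lesssim\frac{2^{-\ell}\varepsilon}{L^4}.\tag{5.16}$$
The new residual is
$$\rho_i^{(\ell+1)}=2\operatorname{Re}\Big[\bar g_i\Big(\omega_i-\sum_j(Av_{\ell+1,j})_i\Big)\Big]-\frac1{\pi_1}\sum_j|(Av_{\ell+1,j})_i|^2.$$
Using (5.12), (5.16) and $\varepsilon^2/\tau=O(k^{-c})$, we obtain
$$|\rho_i^{(\ell+1)}|\lesssim\frac{2^{-\ell}\varepsilon|g_i|}{L^4}+K\Big(|\omega_i|^2+\frac{4^{-\ell}b\varepsilon^2}{L^8}\Big)\lesssim\frac{2^{-\ell}}L(\varepsilon|g_i|+\tau).$$
This closes the induction for large $k$.

After $K$ steps, $|\rho_i^{(K)}|\le\sigma$. Hence $0\le y_i-\mathcal A(Z_K)_i\le2\sigma$ for every $i$. On the block of size $\lceil C_1m\rceil$, let $f$ be the least-norm solution of
$$(Af)_i=\sqrt{y_i-\mathcal A(Z_K)_i},\qquad i\le m.$$
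Then $\|f\|_2^2\lesssim\sigma$ and $\mathcal A(Z)=y$.

**(d) Estimation of $\|Z\|_{S_q}$.** By (5.16), $\|v\|_2\lesssim\varepsilon$. Thus $\|z\|_2^2=o(\varepsilon_0)$ and $\|\tilde z\|_2^2\le1-\varepsilon_0/2$. By (5.12), (5.16) and $q>1/2$,
$$\|D\|_{S_q}^q\lesssim(\tau/L^4)^q+Kb(K\varepsilon^2/L^8)^q\lesssim\varepsilon/L^2=o(\varepsilon_0).$$
Also $\|f_0\|_2^{2q}+\|f\|_2^{2q}=o(\varepsilon_0)$. By (5.14),
$$\|Z\|_{S_q}^q\le1-q\varepsilon_0/2+o(\varepsilon_0)<1\le\|xx^*\|_{S_q}^q.$$

**(e) Estimation of $\|Z\|_p$.** Let $S=\operatorname{supp}x$. Within $S\times S$, the first row and column of $Z$ agree with those of $xx^*$, except that $Z_{11}$ is smaller. The rest of this square contributes $4\nu^p$ to $\|xx^*\|_p^p$ and $2\pi_0^{-p}\nu^p$ to $\|Z\|_p^p$. Since $\pi_0^{-p}<2$, the gain is at least $c\nu^p$.

Outside $S\times S$, (2.1) and (5.16) give
$$\|e_1v^*+ve_1^*\|_p\lesssim L^Cm^{\kappa/2}\varepsilon,$$
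$$\Big\|\sum_{\ell,j}\frac{v_{\ell j}v_{\ell j}^*}{\pi_1}\Big\|_p\lesssim(Kb)^{1/p}d^\kappa\varepsilon^2\lesssim L^Cb^{-P}m^\kappa\varepsilon^2,$$
where $C$ does not depend on $C_*$. By (5.11), both are $o(\nu)$ once $C_*$ is large enough. Finally,
$$\|f_0f_0^*\|_p\lesssim k^\kappa L\varepsilon\tau=o(\nu),\qquad\|ff^*\|_p\lesssim m^\kappa\sigma\le\tau=o(\nu).$$
Therefore $\|Z\|_p^p\le\|xx^*\|_p^p-c\nu^p+o(\nu^p)<\|xx^*\|_p^p$. □
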